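# Distributional Shrinkage of a Whole Sample: The Exact Le Cam Distance Between Noisy and Clean Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of $Y=X+\sigma Z$. The signal $X$ has an unknown density of smoothness $s>2$ on the $d$-dimensional torus, and only $\sigma$ and a few moments of $Z$ are known. We ask whether the observations can be turned into $n$ points that no test can distinguish from $n$ independent copies of $X$. The smallest possible total variation error is the Le Cam deficiency between the noisy and the clean experiment. We determine it, including the constant. If enough moments of $Z$ are Gaussian, it equals, uniformly in $\sigma$,
$$2\Phi\Big(\kappa\,\sigma^2\,n^{\frac{d+4}{4s+2d}}\Big)-1+o(1),$$
where $\kappa$ is an explicit constant of Pinsker type. Knowing the entire noise law does not lower this value. It is attained by a deterministic map whose leading term is half of Tweedie's correction, computed with a leave-one-out score. The lower bound covers every randomized transformation of the sample and comes from score matching on the posterior. We also find the exact order of the deficiency when fewer moments are known, and the minimax rate for learning a denoiser of fresh data, which can be much faster than the rate for estimating the signal distribution.

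## 1 Introduction

We consider the denoising problem in $d$ dimensions. A signal $X$ with unknown density $p$ is corrupted by independent noise $Z$, and we see
$$Y=X+\sigma Z .$$
The level $\sigma\in(0,1)$ is known, but the law of $Z$ is not. Write $q$ for the density of $Y$ and $\eta=\sigma^2/2$. Liang [Lia25a] showed that, when the target is the law of $X$, Tweedie's map $y+\sigma^2\nabla\log q(y)$ should give way to
$$\mathbf T_1(y)=y+\eta\nabla\log q(y),\qquad \mathbf T_2(y)=\mathbf T_1(y)-\frac{\eta^2}{2}\nabla\Big(\tfrac12|\nabla\log q|^2+\Delta\log q\Big)(y).$$
These maps have distributional errors $O(\sigma^4)$ and $O(\sigma^6)$. They are universal: the guarantees use only a few moments of $Z$.

Those guarantees concern one observation and a known $q$. In an application, the denoiser is fitted to the sample that it then moves, and the result is passed to a test, an estimator or a training algorithm. One would like all of these to behave as they would on clean data. The best possible guarantee of this kind is
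$$\delta_n(\sigma)=\inf_K\ \sup_{p,\,P_Z}\ \mathrm{TV}\big(Kq^{\otimes n},\,p^{\otimes n}\big),\tag{1}$$
where $K$ ranges over all Markov kernels from $n$ points to $n$ points. This is Le Cam's deficiency. It bounds the change in risk of every procedure, for every loss with values in $[0,1]$.

Our main result evaluates (1) over a Sobolev-type class of smoothness $s>2$ and radius $L$:
$$\delta_n(\sigma)=2\Phi(D/2)-1+o(1),\qquad D=\sqrt{\frac{2s+d}{d+4}}\;L\sqrt n\,\frac{\sigma^2}{2}\,h^{s-2}.\tag{2}$$
Here $\Phi$ is the standard normal distribution function, and $h\asymp n^{-1/(2s+d)}$ is given exactly in (5).

**Sample-level Shrinkage.** Formula (2) has three consequences.

First, there is a sharp threshold. An untreated noisy sample passes for a clean one only if $\sigma\ll n^{-1/4}$. After optimal denoising, it does so exactly when
$$\sigma\ll n^{-\frac14\cdot\frac{d+4}{2s+d}}.$$
For smooth signals the exponent is close to zero, and no observation is discarded.

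Second, universality is free. Under the moment conditions of [Lia25a], with the corresponding smoothness $s=4$ or $s=6$, the limit is the same as for noise known to be Gaussian.

Third, moving each point by half of Tweedie's correction, with higher-order adjustments, is asymptotically optimal among all transformations of the sample. Resampling, randomization and the generation of new points cannot improve even the constant.

**Denoising Without Estimating.** None of this can be done by estimating $p$ and sampling from the estimate. That would need accuracy $n^{-1/2}$, while the best available accuracy is $h^s$. A denoiser retains the fine structure already present in its input and has to learn only a correction. We show that the statistical error of a learned denoiser has minimax order $\sigma^2h^{s-2}$ in total variation and $\sigma^2h^{s-1}$ in Wasserstein distance.

**On the Setting.** We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with addition modulo one and densities bounded away from zero. The results hold for every $s>2$ and every $d\ge1$, with no relation between the two. The denoisers use the parameters of the signal class. We do not treat adaptation to these parameters, or densities that vanish.

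**Notations.** Fourier coefficients $f_\omega$ are indexed by $\omega\in2\pi\mathbb Z^d$, and $\|f\|_{H^t}^2=\sum_\omega(1+|\omega|^2)^t|f_\omega|^2$. For Gaussian noise, $q=e^{\eta\Delta}p$. We write $\mathbf T\sharp q$ for a push-forward, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. For a density $f$ and a vector field $u$, the Stein operator is
$$\mathcal A_fu=\nabla\cdot u+u\cdot\nabla\log f .$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $\sigma$, $p$ or $P_Z$.

**Organization.** Section 2 reviews earlier work. Section 3 defines the denoiser and the assumptions. Section 4 states the results on the whole sample, and Section 5 those on fresh data. Appendix A proves the theorems, using the lemmas of Appendix B.

## 2 Relations to the Literature

Our starting point is [Lia25a]. Its sequel [Lia25b] gives denoisers of every order for $d=1$ and Gaussian noise, with upper bounds for estimating the scores they use. Half-denoising was also studied by Hyvärinen [Hyv24] and by Beyler and Bach [BB25], and denoising under distributional constraints in [GS24, JIS25]. Moving data along an estimated score goes back at least to data sharpening [CH99]. The flow (3) below is the probability flow of [SSK+21]. These works do not address the joint law of a denoised sample, or optimality among all its transformations.

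Small-noise expansions are classical in the study of measurement error [Che91]. Jochmans and Weidner [JW18] correct the empirical distribution function. Evdokimov and Zeleneev [EZ23] correct moment conditions, and in our notation they need $\sigma=o(n^{-1/(2k)})$ when noise moments of order below $k$ are used. Such corrections are made for one estimand at a time. We show that a single correction valid for all procedures requires exactly one further condition. At a fixed noise level, Gaussian deconvolution has logarithmic rates [CH88, Fan91].

Deficiency is due to Le Cam [LC86], and the asymptotic equivalence of density estimation with white noise to Nussbaum [Nus96]. Ray and Schmidt-Hieber [RS18] obtained matching orders for the deficiencies in that comparison. Exact deficiencies are known for Gaussian location models [Tor91]. Closest in spirit to our question are sample amplification [AGH+22], which turns $n$ clean points into more than $n$, and sampling correctors [CGR15]. Both show that transforming samples can be easier than learning their law. We know of no earlier evaluation of (1), even up to constants. Our proofs do not pass through a white noise approximation.

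The filter and the prior below are those of Pinsker [Pin80], with the noise variance doubled. The lower bound uses the score matching objective of [Hyv05], applied in parameter space. The limit theorem for quadratic forms follows Hall [Hal84].

## 3 Denoisers, Signal and Noise

### 3.1 A Denoiser for the Whole Sample

For a candidate signal density $\rho$, let $\mathbf T_\rho$ be the time-one map of
$$\dot y_t=\eta\,\nabla\log\big(e^{(1-t)\eta\Delta}\rho\big)(y_t).\tag{3}$$
It pushes $e^{\eta\Delta}\rho$ to $\rho$. For smooth $\rho$, its first- and second-order expansions are $\mathbf T_1$ and $\mathbf T_2$, with $q=e^{\eta\Delta}\rho$.

Let $a_*(\xi)=(1-|\xi|^{s-2})_+$. Fix a smooth radial function $a$, supported in $\{|\xi|\le2\}$ and equal to $1$ near the origin, with $a_*\le a\le1$. It can be chosen uniformly as close to $a_*$ as we wish. With $h$ as in (5), put
$$w(x)=\sum_\omega a(h\omega)e^{i\omega\cdot x}.$$
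Set aside $n_0=\lceil n/\log n\rceil$ pilot observations and let $m=n-n_0$. The denoiser has three steps.

1. Estimate $p$ from the pilot observations as in Lemma 2, and call the estimate $\rho$. Move the other observations to $y_i=\mathbf T_\rho(Y_i)$, $i\le m$.

2. Move these points simultaneously to $\Psi_i(y)=y_i+u_i$, where
$$u_i=\frac{\eta}{\rho(y_i)}\Big(\frac1{m-1}\sum_{j\ne i}\nabla w(y_i-y_j)-\nabla\rho(y_i)\Big).\tag{4}$$

3. Estimate $p$ from the $m$ resulting points, treating them as clean, and call the estimate $\check\rho$. Apply $\mathbf T_{\check\rho}$ to the pilot observations.

The last term of (4) cancels the first-order part of Step 1. To first order, therefore, the first two steps apply $\mathbf T_1$ with a leave-one-out estimate of $\nabla q$. The pilot supplies the denominator and the higher-order terms.

### 3.2 Assumptions on the Signal and Noise

**Assumption 1 (Smoothness of the Signal).** Fix $s>2$, $L>0$ and $B>1$. The density $p$ belongs to the class $\mathcal P$ defined by
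$$B^{-1}\le p\le B,\qquad \|\nabla p\|_\infty,\ \|\nabla^2p\|_\infty\le B,\qquad \int\frac{\big((-\Delta)^{s/2}p\big)^2}{p}\le L^2 .$$

Derivatives are weak derivatives. The last integral is a Fisher information of order $s$. It equals the supremum of $\int p\,\big(2(-\Delta)^{s/2}g-g^2\big)$ over smooth $g$. Thus $\mathcal P$ is convex, closed in $L^2$ and bounded in $H^s$. It is translation invariant, and hence stable under convolution with any probability measure.

**Assumption 2 (Moments of the Noise).** Let $Z_0\sim\mathcal N(0,I_d)$. Fix an even $k\ge4$ and $M\ge\mathbb E|Z_0|^k$. All moments of $Z$ of order less than $k$ agree with those of $Z_0$, and $\mathbb E|Z|^k\le M$.

The noise may be discrete and may have dependent coordinates. The conditions used in [Lia25a] for $\mathbf T_1$ and $\mathbf T_2$ are covered by $k=4$ and $k=6$.

The supremum in (1) is taken over Assumptions 1 and 2. We write $\delta_n^{\rm G}$ for the same quantity when $Z=Z_0$. Let $\nu_d=|S^{d-1}|/(2\pi)^d$, with $|S^0|=2$, and define $h=h_n$ and $D=D_n(\sigma)$ by
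$$h^{2s+d}=\frac{2\nu_d\,(s-2)}{(s+d+2)(2s+d)\,L^2n},\qquad D^2=\frac{2s+d}{d+4}\,L^2\,n\,\eta^2h^{2s-4}.\tag{5}$$

## 4 Matching the Joint Distribution

### 4.1 The Exact Distance

**Theorem 1 (Sample Matching: Exact Limit).** *Suppose that $k(d+4)>2(2s+d)$, which holds whenever $k\ge s$. Then*
$$\lim_{n\to\infty}\ \sup_{0<\sigma<1}\ \Big|\delta_n(\sigma)-\big(2\Phi(D_n(\sigma)/2)-1\big)\Big|=0 .$$
*The same holds for $\delta_n^{\rm G}$. If $D_n$ tends to a finite positive limit, the denoiser of Section 3.1 attains the limiting value, up to an error that tends to zero as $a\to a_*$.*

The constant can be understood one frequency at a time. The noise multiplies a Fourier coefficient by about $1-\eta|\omega|^2$. Undoing a fraction $a_\omega$ of this loss leaves a bias. It also inflates the sampling fluctuation of that coefficient, which a test can detect. The squared sizes of the two defects add up to
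$$n\eta^2\sum_\omega|\omega|^4\Big((1-a_\omega)^2|p_\omega|^2+\frac2n\,a_\omega^2\Big).$$
The asymptotic minimax value of this expression is $D^2$. This is Pinsker's problem for estimating $\Delta p$, with noise variance $2/n$ in place of $1/n$.

For the upper bound, we compute the Monge–Ampère residual of the map (4) in dimension $md$. For the lower bound, we build a test from the score matching loss of the posterior of $p$. Up to a vanishing error, no processing of the noisy sample can reduce this loss, so one test works against every kernel.

### 4.2 The Threshold for Every Noise Class

The next result allows any even $k\ge4$. It also gives the order of the error when the error is small.

**Theorem 2 (Sample Matching: Exact Order).** *For all sufficiently large $n$ and all $\sigma\in(0,1)$,*
$$\delta_n(\sigma)\asymp\min\Big\{1,\ \sigma^2n^{\frac{d+4}{4s+2d}}+\sqrt n\,\sigma^k\Big\}.$$
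*The same holds for $\delta_n^{\rm G}$ without the term $\sqrt n\,\sigma^k$.*

**Corollary 1 (Asymptotic Equivalence).** *The noisy and clean experiments are asymptotically equivalent if and only if*
$$\sigma=o\Big(n^{-\frac{d+4}{4(2s+d)}}\Big)\quad\text{and}\quad\sigma=o\big(n^{-\frac1{2k}}\big).$$
*The identity map achieves a vanishing error in (1) if and only if $\sigma=o(n^{-1/4})$.*

In the plane, for example, denoising raises the tolerable noise level from $n^{-1/4}$ to $n^{-3/20}$ when $s=k=4$, and to $n^{-3/28}$ when $s=k=6$.

The first threshold is $h^{1+d/4}$, which is smaller than the bandwidth $h$. Suppose that $k\ge s$ and $h^{1+d/4}\ll\sigma\le h$. Then $p$ can still be estimated at the noiseless rate, by Lemma 2, and yet $\delta_n\to1$. The threshold is therefore not visible in the rate of density estimation.

## 5 Learning a Denoiser for Fresh Data

Now let a Markov kernel $\widehat K$ on $\mathbb T^d$ be fitted to $Y_1,\dots,Y_n$ and applied to new draws from $q$. This is the design of the experiments in [Lia25a]. For a distance $\mathsf d$, define
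$$\mathcal R_n(\mathsf d)=\inf_{\widehat K}\ \sup_{p,\,P_Z}\ \mathbb E\,\mathsf d(\widehat Kq,\,p).$$

**Theorem 3 (Distributional Matching: Minimax Rates).** *For all sufficiently large $n$ and all $0<\sigma\le h_n$,*
$$\mathcal R_n(\mathrm{TV})\asymp\sigma^2n^{-\frac{s-2}{2s+d}}+\sigma^k,\qquad \mathcal R_n(W_1)\asymp\mathcal R_n(W_2)\asymp\sigma^2n^{-\frac{s-1}{2s+d}}+\sigma^k .$$
*All three rates are attained by $\mathbf T_{\hat p}$, with $\hat p$ as in Lemma 2.*

Even from clean data, estimating $p$ costs order $h^s$ in total variation and at least $h^{s+1}$ in Wasserstein distance [Lia21, NB22]. The statistical terms in Theorem 3 are smaller by the factor $(\sigma/h)^2$.

The usual reduction to estimation does not give the lower bound, because $\widehat Kq$ depends on the unknown $q$ and is not an estimator. We use instead that a Markov kernel cannot restore the separation that the noise has removed between two hypotheses.

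## A Proofs of Theorems

We use two standard bounds, the second from [Pey18]. If $f,g$ are densities and $g$ is bounded below by a positive constant, then
$$\mathrm{TV}(f^{\otimes n},g^{\otimes n})\lesssim\sqrt n\,\|f-g\|_2,\qquad W_2(f,g)\lesssim\|f-g\|_{H^{-1}}.\tag{6}$$
Viewing $a_*$ as a function of the radius, direct integration turns (5) into
$$nL^2=2\nu_dh^{-2s-d}\int_0^1x^{2s+d-1}\frac{a_*}{1-a_*}\,dx,\tag{7}$$
$$D^2=2\nu_d\eta^2h^{-d-4}\int_0^1x^{d+3}a_*\,dx=n\eta^2L^2h^{2s-4}+2\nu_d\eta^2h^{-d-4}\int_0^1x^{d+3}a_*^2\,dx.\tag{8}$$

Put $\varepsilon=\eta/h^2$. In Sections A.1 and A.2 the noise is Gaussian and $D\in(0,\infty)$ is fixed, or convergent. In this regime
$$\varepsilon^2\asymp h^d,\qquad \sqrt n\,\eta h^{s-2}\asymp1,\qquad nh^d\asymp h^{-2s}.$$

### A.1 Upper Bound in Theorem 1

All estimates in this section are uniform over $p\in\mathcal P$.

**Step 1: Reduction to the map $\Psi$.** By Lemma 2 and Markov's inequality, $\|\rho-p\|_2\le h^s\log n$ with probability $1-O(1/\log n)$. Condition on such a pilot. Since $\rho-p$ is bounded in $H^s$ and in Lipschitz norm, interpolation gives, for some $c>0$,
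$$\|\rho-p\|_{H^t}\lesssim h^{s-t}\log n\quad(0\le t\le s),\qquad\|\rho-p\|_\infty\lesssim n^{-c}.$$
Let $r=\rho+e^{\eta\Delta}(p-\rho)$. Then $r-p=(e^{\eta\Delta}-I)(p-\rho)$, so
$$\|r-p\|_\infty\lesssim\eta,\qquad\sqrt m\,\|r-p\|_2\lesssim\log n .$$
In particular, $r$ is a density bounded away from zero. By Lemma 3 and (6), the law of $(y_i)_{i\le m}$ is within $O(h\log n)$ of $r^{\otimes m}$ in total variation. We may thus take the $y_i$ to be independent with density $r$. We will show that
$$\mathrm{TV}(\Psi\sharp r^{\otimes m},p^{\otimes m})\le2\Phi(D_a/2)-1+o(1),\tag{9}$$
where $D_a^2$ is the last expression in (8) with $\int_0^2x^{d+3}a^2\,dx$ as its integral.

Given (9), the pilot and the $m$ outputs have a joint law within the same distance of $q^{\otimes n_0}\otimes p^{\otimes m}$. On an input with exactly that law, the third step of the denoiser has error $O(\sqrt{n_0}\,\eta h^{s-2})=o(1)$, by Lemmas 2 and 3 and (6). Total variation contracts under maps, so the two errors add. As $a\to a_*$ we have $D_a\to D$. It therefore suffices to prove (9).

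**Step 2: Change of variables.** Poisson summation gives
$$|\nabla^lw(x)|\lesssim h^{-d-l}(1+|x|/h)^{-d-2},\qquad l=0,1,2,\tag{10}$$
where $|x|$ is the distance to $0$ on the torus. Let $\mathcal G$ be the set of configurations with at most $Cmh^d$ points in every ball of radius $h$. For a large constant $C$, Chernoff's bound and a covering show that $\mathbb P(\mathcal G^c)$ decays faster than any power of $n$.

The map $\Psi$ is Lipschitz. Write $A=\nabla\Psi-I$, with blocks $A_{ij}=\partial u_i/\partial y_j$. Put $\kappa_{ii}=0$ and
$$\kappa_{ij}=\frac\eta m\big(|\nabla w|+|\nabla^2w|\big)(y_i-y_j),\qquad i\ne j.$$
Then $|A_{ij}|\lesssim\kappa_{ij}$ for $i\neq j$. On $\mathcal G$, and on its $h$-neighborhood in the distance $\max_i|y_i-y_i'|$, (10) gives
$$|u_i|\lesssim\varepsilon h,\qquad|A_{ii}|\lesssim\varepsilon,\qquad\sum_j\kappa_{ij}\lesssim\varepsilon.\tag{11}$$

Suppose $y,y'\in\mathcal G$ have the same image. The first bound puts them within $o(h)$ of each other. The other two then give $\max_i|y_i-y_i'|\lesssim\varepsilon\max_i|y_i-y_i'|$, so $y=y'$. Thus $\Psi$ is injective on $\mathcal G$. The Schur test also gives $\|A\|_{\rm op}\lesssim\varepsilon$ there. By the area formula,
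$$\mathrm{TV}(\Psi\sharp r^{\otimes m},p^{\otimes m})\le\mathbb P(\mathcal G^c)+\mathbb E\big[(1-e^\Lambda)_+\mathbf 1_{\mathcal G}\big],\qquad e^\Lambda=\frac{p^{\otimes m}(\Psi(y))\det(I+A)}{r^{\otimes m}(y)}.\tag{12}$$
Let $\alpha=p/r-1$, and regard $u_i$ as a vector field in the variable $y_i$. On $\mathcal G$, Taylor expansion gives
$$\Lambda=\sum_i\log(1+\alpha(y_i))+\sum_i\mathcal A_pu_i(y_i)-\tfrac12\operatorname{tr}A^2+O\Big(\sum_i|u_i|^2+\varepsilon\|A\|_F^2\Big).\tag{13}$$

**Step 3: The remainder.** Put $g=w*r-\rho$, and split
$$u_i(x)=\bar u(x)+\frac1{m-1}\sum_{j\ne i}U(x,y_j),$$
$$\bar u=\frac{\eta\nabla g}\rho,\qquad U(x,y)=\frac{\eta\,\big(\nabla w(x-y)-\nabla w*r(x)\big)}{\rho(x)}.$$
The field $U(x,y_j)$ is centered in $y_j$. From
$$g=(w*p-p)+(p-\rho)+w*(r-p)$$
we get $\|g\|_{H^t}\lesssim h^{s-t}\log n$ for $t=1,2$. By (10), the functions $w*r$ and $g$ are bounded in $W^{2,\infty}$, and
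$$\eta\|\nabla w\|_2\lesssim h,\qquad v_0:=\eta^2\|\Delta w\|_2^2=\eta^2\|\nabla^2w\|_2^2\lesssim1.$$
Computing second moments now gives
$$\mathbb E\sum_i|u_i|^2\lesssim h^2\log^2n,\qquad\mathbb E\Big[\sum_i|A_{ii}|^2+\sum_{i,j}\kappa_{ij}^2\Big]\lesssim\log^2n.\tag{14}$$
Hence the remainder in (13) is $o_P(1)$.

**Step 4: The first two sums.** Let $\beta=\mathcal A_p\bar u$ and $F(\cdot,y)=\mathcal A_pU(\cdot,y)$. Then
$$\beta=\frac{\eta\Delta g}{\rho}+O(\eta|\nabla g|),\qquad F(x,y)=\frac{\eta\Delta w(x-y)}{\rho(x)}+O\big(\eta|\nabla w(x-y)|+\eta\big).\tag{15}$$
Both $\alpha$ and $\beta$ are $O(\eta)$ uniformly, and both are $O(m^{-1/2}\log n)$ in $L^2$. Under $r$ we have $\mathbb E\alpha=0$. Since $\int\beta p=0$, we also have $\mathbb E\beta=-\mathbb E\alpha\beta$.

By (10) and the Schur test, $F$ has operator norm $O(\varepsilon)$. Since $\int F(x,y)p(x)\,dx=0$, the centered function
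$$F_1(y)=\int F(x,y)r(x)\,dx=\int F(x,y)(r-p)(x)\,dx$$
satisfies $\|F_1\|_\infty\lesssim\varepsilon\eta$ and $m\,\mathbb EF_1^2\lesssim\varepsilon^2\log^2n$. Thus $\sum_jF_1(y_j)=o_P(1)$.

Let $\Gamma$ be $m/(m-1)$ times the symmetrization of $F(x,y)-F_1(y)$. It is centered in each variable under $r$. By (10) and (15),
$$\|\Gamma\|_{\rm op}\lesssim\varepsilon,\qquad\sup_x\int\Gamma(x,y)^2dy\lesssim1,\qquad\|\Gamma\|_\infty\lesssim h^{-d/2}=o(m).$$
Moreover, $F$ and $\Gamma$ are both within $o(1)$ in $L^2$ of the symmetric kernel $\eta\Delta w(x-y)/\sqrt{p(x)p(y)}$. So $\mathbb EF^2$ and $\mathbb E\Gamma^2$ both equal $v_0+o(1)$.

Set $\zeta=\alpha+\beta-\mathbb E\beta$ and
$$\Xi=\sum_i\zeta(y_i)+\frac1m\sum_{i\ne j}\Gamma(y_i,y_j).$$
The bounds on $\alpha$ give $\sum_i\log(1+\alpha(y_i))=\sum_i\alpha(y_i)-\frac m2\mathbb E\alpha^2+o_P(1)$. The first two sums in (13) therefore add up to
$$\Xi-\frac m2\mathbb E\alpha^2-m\,\mathbb E\alpha\beta+o_P(1).\tag{16}$$

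**Step 5: The quadratic Jacobian term.** For $i\ne j$,
$$A_{ij}=-\frac{\eta\nabla^2w(y_i-y_j)}{(m-1)\rho(y_i)}.$$
Since $w$ is even and $r/\rho\to1$ uniformly, $\mathbb E\sum_{i\ne j}\operatorname{tr}(A_{ij}A_{ji})=v_0+o(1)$.

For the diagonal blocks, apply Lemma 4 with density $p$ to $u_i$, conditionally on the other points. By (14), the term containing $\nabla^2\log p$ contributes $o(1)$ in total. So does the change of weight from $r$ to $p=r(1+O(\eta))$. Thus
$$\mathbb E\sum_i\operatorname{tr}A_{ii}^2=\mathbb E\sum_i(\mathcal A_pu_i)^2+o(1)=m\,\mathbb E\beta^2+v_0+o(1).$$

It remains to show that $V=\operatorname{tr}A^2$ concentrates. Define $V^{(j)}$ by deleting the $j$th block row and column of $A$, and dropping the summand that contains $y_j$ from each remaining $A_{ii}$. Then $V^{(j)}$ does not depend on $y_j$, and
$$|V-V^{(j)}|\lesssim|A_{jj}|^2+\sum_i\kappa_{ij}^2+\sum_i\kappa_{ij}|A_{ii}|.$$
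On $\mathcal G$, (11) and the Schur test give
$$\sum_j(V-V^{(j)})^2\lesssim\varepsilon^2\Big(\sum_i|A_{ii}|^2+\sum_{i,j}\kappa_{ij}^2\Big).$$
Off $\mathcal G$, the left side is bounded by a power of $n$. The Efron–Stein inequality and (14) give $\operatorname{Var}V\to0$. Hence
$$\operatorname{tr}A^2=m\,\mathbb E\beta^2+2v_0+o_P(1).$$
Together with (13) and (16), this yields
$$\Lambda=\Xi-\frac v2+o_P(1),\qquad v=m\,\mathbb E(\alpha+\beta)^2+2v_0.\tag{17}$$

**Step 6: The pilot cancels.** Let $\iota=\min\{1,(s-2)/2\}$. The inequality $|1-e^{-x}-x|\le x^{1+\iota}$ for $x\ge0$ gives
$$\|p-r+\eta\Delta(p-\rho)\|_2\lesssim\varepsilon^\iota\,\eta h^{s-2}\log n .$$
Also, $\eta\|\Delta w*(r-p)\|_2\lesssim\varepsilon\|r-p\|_2$. Use these bounds in $\alpha=(p-r)/r$ and in (15), and replace the denominators $r$ and $\rho$ by $p$. Every error is $o(m^{-1/2})$ in $L^2$. The two terms in $\Delta\rho$ cancel, leaving
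$$\alpha+\beta=\frac{\eta\,\Delta(w*p-p)}{p}+o_{L^2}(m^{-1/2}).$$

We have $\Delta(w*p-p)=h^{s-2}\mathcal M_h(-\Delta)^{s/2}p$, where $\mathcal M_h$ is the Fourier multiplier $\mu(h\omega)$ and
$$\mu(\xi)=(1-a(\xi))|\xi|^{2-s}.$$
The function $\mu$ is Lipschitz, and $0\le\mu\le1$ because $a\ge a_*$. The commutator of $\mathcal M_h$ with multiplication by $e^{i\omega\cdot x}$ has norm $O(h|\omega|)$. The functions $p^{-1/2}$, $p\in\mathcal P$, are uniformly Lipschitz, so their Fejér sums approximate them uniformly. Hence the commutator of $\mathcal M_h$ with $p^{-1/2}$ has norm $o(1)$, and
$$\big\|p^{-1/2}\mathcal M_h(-\Delta)^{s/2}p\big\|_2\le\big\|p^{-1/2}(-\Delta)^{s/2}p\big\|_2+o(1)\le L+o(1).$$
Evaluating $v_0$ by a Riemann sum, we conclude that $v\le D_a^2+o(1)$.

Since $m(\mathbb E\beta)^2\to0$, Lemma 5 applies to $\Xi$ with variance $v+o(1)$. Take any sequence of pairs $(p,\rho)$ along which $v\to v_\infty$. By (17), $\Lambda$ converges in law to $\mathcal N(-v_\infty/2,v_\infty)$. The right side of (12) then tends to $2\Phi(\sqrt{v_\infty}/2)-1$. This proves (9). ∎

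### A.2 Lower Bound in Theorem 1

**Step 1: The prior.** Fix $\gamma\in(0,1/2)$. List as $\phi_1,\dots,\phi_N$ the functions $\sqrt2\cos(\omega\cdot x)$ and $\sqrt2\sin(\omega\cdot x)$, with one pair for each $\pm\omega$ such that $\gamma\le|h\omega|\le1-\gamma$. Then
$$\sum_j\phi_j^2\equiv N\asymp h^{-d},\qquad\varepsilon\asymp N^{-1/2},\qquad N/n\asymp h^{2s}.$$
Let $\omega_j$ be the frequency of $\phi_j$, and set
$$\varepsilon_j=\eta|\omega_j|^2,\qquad a_j=a_*(h\omega_j),\qquad\tau_j^2=\frac{2a_j}{1-a_j},\qquad c_j=\varepsilon_ja_j .$$
Thus $\tau_j\asymp1$ and $c_j\asymp\varepsilon_j\asymp\varepsilon$. Define
$$p_\theta=1+n^{-1/2}\sum_j\theta_j\phi_j,\qquad q_\theta=e^{\eta\Delta}p_\theta=1+n^{-1/2}\sum_je^{-\varepsilon_j}\theta_j\phi_j .$$
By Riemann sums, (7) and (8),
$$\frac1n\sum_j|\omega_j|^{2s}\tau_j^2\to L_\gamma^2<L^2,\qquad2\sum_j\varepsilon_j^2a_j\to D_\gamma^2,$$
where $D_\gamma\uparrow D$ as $\gamma\downarrow0$.

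Choose $L_\gamma<L_1<L_2<L$, and define the norm
$$|\theta|_*=\max\Big\{\|(-\Delta)^{s/2}p_\theta\|_2,\ h^{-(s-2)/2}\|p_\theta-1\|_{W^{2,\infty}}\Big\}.$$
Under $\bigotimes_j\mathcal N(0,\tau_j^2)$, the probability that $|\theta|_*>L_1$ decays faster than any power of $n$. For the first entry, this is chi-square concentration. For the second, each derivative of order at most two of $p_\theta-1$ at a point is Gaussian with standard deviation $O(h^{s-2})$, and a union bound over a polynomially fine grid applies.

Let $\pi$ be this Gaussian law conditioned on $\Theta=\{|\theta|_*<L_2\}$. For large $n$, uniformly on $\Theta$,
$$p_\theta\in\mathcal P,\qquad|\theta|^2\lesssim N,\qquad p_\theta,\,q_\theta=1+O(h^{(s-2)/2}),\qquad\|p_\theta-q_\theta\|_\infty\lesssim\eta .$$

**Step 2: The test statistic.** For samples $x,y\in(\mathbb T^d)^n$, define the scores
$$\ell^x(\theta)=\nabla_\theta\sum_i\log p_\theta(x_i),\qquad\tilde\ell^y(\theta)=\nabla_\theta\sum_i\log q_\theta(y_i).$$
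For a vector field $\ell$ on $\Theta$, put
$$S[\ell](\theta)=\sum_jc_j\Big(\ell_j^2+2\partial_j\ell_j-\frac{2\theta_j\ell_j}{\tau_j^2}\Big)+J(\theta),\qquad J(\theta)=\sum_jc_j\int\frac{\phi_j^2}{p_\theta}.$$
Up to a function of $\theta$ alone, this is a weighted score matching loss for the posterior score $(\ell_j-\theta_j/\tau_j^2)_j$.

Let $\theta\sim\pi$, $\mathbf X\sim p_\theta^{\otimes n}$ and $\mathbf Y\sim q_\theta^{\otimes n}$. We claim that
$$S[\ell^{\mathbf X}](\theta)\Rightarrow\mathcal N(0,D_\gamma^2),\qquad S[\tilde\ell^{\mathbf Y}](\theta)\Rightarrow\mathcal N(D_\gamma^2,D_\gamma^2).\tag{18}$$
Given $\theta$, set
$$\Gamma(x,x')=\sum_jc_j\frac{\phi_j(x)\phi_j(x')}{p_\theta(x)p_\theta(x')},\qquad\zeta(x)=-\frac2{\sqrt n}\sum_j\frac{c_j\theta_j\phi_j(x)}{\tau_j^2\,p_\theta(x)}.$$
Both are centered under $p_\theta$, and
$$S[\ell^{\mathbf X}]=\sum_i\zeta(X_i)+\frac1n\sum_{i\ne i'}\Gamma(X_i,X_{i'})-\Big(\frac1n\sum_i\Gamma(X_i,X_i)-J(\theta)\Big).$$
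The last bracket is centered and has variance $O(\varepsilon^2N^2/n)=o(1)$. The other terms satisfy the hypotheses of Lemma 5, because
$$\|\zeta\|_\infty\lesssim\sqrt{N/n},\qquad\|\Gamma\|_\infty\lesssim\sqrt N,\qquad\|\Gamma\|_{\rm op}\lesssim\varepsilon,\qquad\sup_x\int\Gamma(x,\cdot)^2\lesssim\varepsilon^2N\lesssim1 .$$
Their variance is
$$(1+o(1))\sum_jc_j^2\big(4\theta_j^2/\tau_j^4+2\big).$$
Since $c_j^2(4/\tau_j^2+2)=2\varepsilon_j^2a_j$, this tends to $D_\gamma^2$ in probability. The first limit follows.

The computation for $\mathbf Y$ is the same, with $e^{-\varepsilon_j}\phi_j/q_\theta$ in place of $\phi_j/p_\theta$. The limiting variance is unchanged. The conditional mean is
$$\sum_jc_j\Big(\int\frac{\phi_j^2}{p_\theta}-e^{-2\varepsilon_j}\int\frac{\phi_j^2}{q_\theta}\Big)=\sum_jc_j\big(2\varepsilon_j(1+o(1))+O(\eta)\big)\to D_\gamma^2,$$
since $\eta=o(\varepsilon)$. This proves (18).

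**Step 3: Regular samples.** Let $G(x)=n^{-1}\sum_i\phi(x_i)\phi(x_i)^\top$. Call a sample $x$ *regular* if
$$\|G(x)-I\|_F\le\sqrt N/\log n .$$
This condition does not involve $\theta$. Under $p_\theta^{\otimes n}$ or $q_\theta^{\otimes n}$,
$$\|\mathbb EG-I\|_{\rm op}\lesssim h^{(s-2)/2},\qquad\mathbb E\|G-\mathbb EG\|_F^2\le N^2/n .$$
So $\mathbf X$ and $\mathbf Y$ are regular with probability tending to one.

The matrix $-\nabla\ell^x=n^{-1}\sum_i(\phi\phi^\top/p_\theta^2)(x_i)$ lies between $(1\pm o(1))G(x)$. For symmetric matrices, $-G'\preceq G''\preceq G'$ implies $\|G''\|_F\le\|G'\|_F$. The same reasoning applies to $\tilde\ell^y$, after conjugation by $\operatorname{diag}(e^{-\varepsilon_j})$. Uniformly over regular $x,y$ and over $\theta\in\Theta$, therefore,
$$\|\nabla\ell^x+I\|_F+\|\nabla\tilde\ell^y+I\|_F=o(\sqrt N).\tag{19}$$

**Step 4: No kernel can lower the statistic.** Let $\widetilde{\mathbf X}$ be the output of an arbitrary kernel applied to $\mathbf Y$. Given $(\mathbf Y,\widetilde{\mathbf X})=(y,x)$, the law of $\theta$ is the posterior $\pi_y\propto\pi(\theta)\prod_iq_\theta(y_i)$. It does not depend on $x$, and
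$$\partial_j\log\pi_y=\tilde\ell^y_j-\theta_j/\tau_j^2 .$$
Put $\xi=\ell^x-\tilde\ell^y$, $\mathbf C=\operatorname{diag}(c_j)$ and $Q=\xi\cdot\mathbf C\xi\ge0$. Expanding the square gives the exact identity
$$S[\ell^x]-S[\tilde\ell^y]=Q+2\mathcal A_{\pi_y}(\mathbf C\xi).\tag{20}$$

Suppose $x$ and $y$ are regular, and let $u=\mathbf C\xi/\sqrt{1+Q}$. Then
$$\nabla u=\frac{\mathbf C\nabla\xi}{\sqrt{1+Q}}-\frac{\mathbf C\xi\otimes(\nabla\xi)^\top\mathbf C\xi}{(1+Q)^{3/2}}.$$
We have $|\mathbf C\xi|^2\lesssim\varepsilon Q$, and $\varepsilon\|\nabla\xi\|_F=o(1)$ by (19). Consequently, uniformly on $\Theta$,
$$|u|^2\lesssim\varepsilon,\qquad\|\nabla u\|_F=o(1),\qquad\frac{\mathcal A_{\pi_y}(\mathbf C\xi)}{\sqrt{1+Q}}=\mathcal A_{\pi_y}u+o(1).\tag{21}$$
By (19) again, $\varepsilon\|\nabla^2\log\pi_y\|_{\rm op}=o(1)$.

Let $\chi\in[0,1]$ be a fixed Lipschitz function of $|\theta|_*$, equal to $1$ on $[0,L_1]$ and to $0$ beyond $(L_1+L_2)/2$. As a function of $\theta$, its Lipschitz constant is at most a power of $n$. Lemma 4, applied to $\chi u$, gives
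$$\mathbb E_{\pi_y}\big(\mathcal A_{\pi_y}(\chi u)\big)^2\le o(1)+n^{O(1)}\,\pi_y(|\theta|_*>L_1).$$
The average of the last term over $y$ is $n^{O(1)}\pi(|\theta|_*>L_1)$, which tends to zero. Also, $\chi=1$ near $\theta$ with probability tending to one. Hence $\mathcal A_{\pi_{\mathbf Y}}u=o_P(1)$ on the event that both samples are regular. On that event, (20) and (21) give
$$S[\ell^{\widetilde{\mathbf X}}]-S[\tilde\ell^{\mathbf Y}]\ge Q-o_P(1)\sqrt{1+Q}\ge-o_P(1).\tag{22}$$
None of these bounds depends on the kernel.

**Step 5: The test.** Let $E$ be the set of pairs $(\theta,x)$ such that $x$ is regular and $S[\ell^x](\theta)\le D_\gamma^2/2$. By (18) and (22),
$$\mathbb P\big((\theta,\mathbf X)\in E\big)\to\Phi(D_\gamma/2),\qquad\mathbb P\big((\theta,\widetilde{\mathbf X})\in E\big)\le\Phi(-D_\gamma/2)+o(1).$$
The difference of these probabilities is at most $\sup_{\theta\in\Theta}\mathrm{TV}(Kq_\theta^{\otimes n},p_\theta^{\otimes n})$. Letting $n\to\infty$ and then $\gamma\downarrow0$ gives $\liminf\delta_n^{\rm G}\ge2\Phi(D/2)-1$. ∎

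### A.3 Remaining Proofs for Section 4

As a function of $\eta$, the Gaussian deficiency $\delta_n^{\rm G}$ is nondecreasing, because one can add noise before denoising. It is also subadditive. Indeed, $e^{\eta_2\Delta}p\in\mathcal P$, so a kernel for level $\eta_1$ can be followed by a kernel for level $\eta_2$, and the errors add. By Lemma 1 and (6),
$$\delta_n^{\rm G}\le\delta_n\le\delta_n^{\rm G}+C\sqrt n\,\sigma^{k\wedge s}.\tag{23}$$

*Proof of Theorem 1.* Sections A.1 and A.2 show that $\delta_n^{\rm G}\to2\Phi(D/2)-1$ for each fixed $D\in(0,\infty)$. The limit is continuous and increases from $0$ to $1$. Monotonicity therefore makes the convergence uniform.

If $D$ stays bounded, then $\sigma^2\lesssim h^{(d+4)/2}$. Both $k$ and $s$ exceed $2(2s+d)/(d+4)$, the latter because $s>2$. So the last term of (23) tends to zero uniformly. The same bound shows that the denoiser of Section 3.1 keeps its limiting error under Assumption 2. For large $D$, use $\delta_n^{\rm G}\le\delta_n\le1$. ∎

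*Proof of Theorem 2.* Let $\eta_1$ be the level at which $D=1$. For large $n$, Section A.2 gives $\delta_n^{\rm G}(\eta_1)\ge1/3$. This settles the case $D\ge1$. Assume now that $D\le1$, so that $\sigma\le h$.

For the upper bound, first take Gaussian noise and split the sample into two halves. Estimate $p$ from the second half, and apply the resulting flow to the first. By Lemmas 2 and 3 and (6), the joint law is within $O(D)$ of that of a clean half and an independent noisy half. Now estimate $p$ from the denoised half, treating it as clean, and apply the resulting flow to the second half. This adds $O(D)$. Hence $\delta_n^{\rm G}\lesssim D$. Finish with (23) and $\sqrt n\,\sigma^s\lesssim D$.

For the lower bound, monotonicity and subadditivity give
$$\delta_n^{\rm G}(\eta)\ge\frac{\delta_n^{\rm G}(\eta_1)}{\lceil\eta_1/\eta\rceil}\ge\frac D6 .$$
It remains to obtain the term $\sqrt n\,\sigma^k$. Form $Z'$ from $Z_0$ by replacing the first coordinate with an independent draw from the Gauss–Hermite quadrature law with $k/2$ nodes. This law is symmetric and has Gaussian moments through order $k-1$. Its $k$th moment is strictly smaller than the Gaussian one. So $Z'$ satisfies Assumption 2, and the numbers
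$$\lambda=e^{-2\pi^2\sigma^2},\qquad\lambda'=\mathbb E\cos(2\pi\sigma Z_1')$$
satisfy $|\lambda-\lambda'|\asymp\sigma^k$. For a small constant $b$, the densities
$$p_0=1+b\lambda'\cos2\pi x_1,\qquad p_1=1+b\lambda\cos2\pi x_1\tag{24}$$
lie in $\mathcal P$. The pairs $(p_0,Z_0)$ and $(p_1,Z')$ produce the same $q$. Thus $2\delta_n\ge\mathrm{TV}(p_0^{\otimes n},p_1^{\otimes n})$.

Count the points in $\{\cos2\pi x_1>0\}$. This gives two binomial laws whose success probabilities are near $1/2$ and differ by order $\sigma^k$. Their total variation distance has order $\min\{1,\sqrt n\,\sigma^k\}$. ∎

*Proof of Corollary 1.* Adding Gaussian noise to a clean sample simulates the noisy one with error $O(\sqrt n\,\sigma^{k\wedge s})$. This tends to zero whenever the rate in Theorem 2 does, which proves the first statement. For the identity map, $\|q-p\|_2\lesssim\sigma^2$ gives sufficiency. The binomial comparison above, applied to $p=1+b\cos2\pi x_1$ and $e^{\eta\Delta}p$, gives necessity. ∎

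### A.4 Proofs for Section 5

*Proof of Theorem 3.* **Upper bound.** The map $\mathbf T_{\hat p}$ has a bounded Lipschitz constant. Lemmas 1 and 3 and (6) give
$$\mathrm{TV}(\mathbf T_{\hat p}\sharp q,p)\lesssim\sigma^{k\wedge s}+\eta\|\hat p-p\|_{H^2},\qquad W_2(\mathbf T_{\hat p}\sharp q,p)\lesssim\sigma^{k\wedge(s+1)}+\eta\|\hat p-p\|_{H^1}.$$
Take expectations and use Lemma 2 and $\sigma\le h$. For $t=1,2$, the extra term $\sigma^{2+(k\wedge s)(1-t/s)}$ is at most $\sigma^2h^{s-t}$ if $k\ge s$, and at most $\sigma^k$ otherwise.

**Lower bound.** The pair (24) gives the term $\sigma^k$ in both $\mathrm{TV}$ and $W_1$. For the other term, take Gaussian noise. Changing $h$ by a bounded factor, assume that $1/h$ is an integer, and divide the torus into $h^{-d}$ cubes with corners $x_j$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero, and put
$$\psi_j=bh^s\psi\big((\cdot-x_j)/h\big),\qquad p_\theta=1+\sum_j\theta_j\psi_j,\qquad\theta_j=\pm1 .$$
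For small $b$, all $p_\theta$ lie in $\mathcal P$. For noninteger $s$, this follows by interpolation between $L^2$ and $H^{\lceil s\rceil}$.

Fix $j$ and all signs other than $\theta_j$. Write $p_\pm=\bar p\pm\psi_j$ for the two signals, and $q_\pm=\bar q\pm e^{\eta\Delta}\psi_j$ for their noisy versions. Use the test functions
$$g_{j,\pm}=\pm2\psi_j-\psi_j^2 .$$
Since $\bar p=1$ on the $j$th cube, $\sum_\pm\int g_{j,\pm}\,p_\pm=2\|\psi_j\|_2^2$. On the other hand, for all $x$ and $y$,
$$\sum_\pm g_{j,\pm}(x)q_\pm(y)=4\psi_j(x)\,e^{\eta\Delta}\psi_j(y)-2\psi_j(x)^2\bar q(y)\le\frac{2\big(e^{\eta\Delta}\psi_j(y)\big)^2}{\bar q(y)}.\tag{25}$$

On the $j$th cube, $\bar q=1+O(\varepsilon h^s)$. Elsewhere $\bar q=1+O(h^s)$, and the integral of $(e^{\eta\Delta}\psi_j)^2$ over that region is at most
$$\|e^{\eta\Delta}\psi_j-\psi_j\|_2^2\lesssim\varepsilon^2\|\psi_j\|_2^2 .$$
Each Fourier coefficient of $\psi_j$ has squared modulus at most $h^d\|\psi_j\|_2^2$. So at least half of its energy lies at frequencies $|\omega|\gtrsim1/h$, and $\|e^{\eta\Delta}\psi_j\|_2^2\le(1-c\varepsilon)\|\psi_j\|_2^2$.

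Integrate (25) against $K(y,dx)\,dy$. For large $n$ and every Markov kernel $K$, these estimates give
$$\sum_\pm\Big|\int g_{j,\pm}\,d(p_\pm-Kq_\pm)\Big|\gtrsim\varepsilon h^{2s+d}.$$
Since $n\chi^2(q_+,q_-)\lesssim1$, the two laws of the training sample have overlap bounded away from zero. Average over $\theta$ and sum over $j$, as in Assouad's argument. For every $\widehat K$ there is then a $\theta$ with
$$\mathbb E_\theta\sum_j\Big|\int g_{j,\theta_j}\,d(p_\theta-\widehat Kq_\theta)\Big|\gtrsim\varepsilon h^{2s}.$$
Any signed sum of the functions $g_{j,\theta_j}$ has supremum $O(h^s)$ and Lipschitz constant $O(h^{s-1})$. Therefore
$$\mathcal R_n(\mathrm{TV})\gtrsim\varepsilon h^s=\eta h^{s-2},\qquad\mathcal R_n(W_2)\ge\mathcal R_n(W_1)\gtrsim\varepsilon h^{s+1}=\eta h^{s-1}.\qquad∎$$

## B Supporting Lemmas

**Lemma 1.** *Under Assumptions 1 and 2, $\|q-e^{\eta\Delta}p\|_{H^{-j}}\lesssim\sigma^{k\wedge(s+j)}$ for $j=0,1$.*

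*Proof.* Taylor's theorem gives
$$\big|\mathbb Ee^{-it\cdot Z}-e^{-|t|^2/2}\big|\lesssim\min\{1,|t|^k\}\le|t|^{k\wedge(s+j)}.$$
Take $t=\sigma\omega$, and use Parseval's identity and $\|p\|_{H^s}\lesssim1$. ∎

**Lemma 2.** *Let $0\le\sigma\le h_n$, and let $\hat q_\omega$ be the empirical Fourier coefficients of $n$ observations. Let $\hat p$ be the $L^2$ projection onto $\mathcal P$ of*
$$\sum_{|\omega|\le1/h_n}e^{\eta|\omega|^2}\hat q_\omega e^{i\omega\cdot x}.$$
*Then, for $0\le t\le s$,*
$$\big(\mathbb E\|\hat p-p\|_{H^t}^2\big)^{1/2}\lesssim\big(h_n^s+\sigma^{k\wedge s}\big)^{1-t/s}.$$
*For Gaussian noise, the term $\sigma^{k\wedge s}$ is absent.*

*Proof.* The factors $e^{\eta|\omega|^2}$ are bounded. The variance is thus $O(h_n^{-d}/n)=O(h_n^{2s})$, and the squared truncation error is $O(h_n^{2s})$. Lemma 1 bounds the remaining bias, which is zero for Gaussian noise. Projection onto the closed convex set $\mathcal P$ does not increase the distance to $p$. This proves the case $t=0$. For general $t$, use $\|f\|_{H^t}\le\|f\|_2^{1-t/s}\|f\|_{H^s}^{t/s}$ and Jensen's inequality. ∎

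**Lemma 3.** *Let $p,\rho\in\mathcal P$ and $r=\rho+e^{\eta\Delta}(p-\rho)$. The map $\mathbf T_\rho$ is bi-Lipschitz with constants $1+O(\eta)$, and for $j=0,1$,*
$$\|\mathbf T_\rho\sharp e^{\eta\Delta}p-r\|_2\lesssim\eta\|p-\rho\|_{H^1},\qquad\|\mathbf T_\rho\sharp e^{\eta\Delta}p-p\|_{H^{-j}}\lesssim\eta\|p-\rho\|_{H^{2-j}}.$$

*Proof.* Each $\rho_t=e^{(1-t)\eta\Delta}\rho$ lies in $\mathcal P$. So the velocity $v_t=\eta\nabla\log\rho_t$ is $O(\eta)$ in $W^{1,\infty}$, which gives the Lipschitz bounds. Since $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$, we have $\mathbf T_\rho\sharp e^{\eta\Delta}\rho=\rho$.

Put $f=e^{\eta\Delta}(p-\rho)$. The push-forward is linear, so
$$\mathbf T_\rho\sharp e^{\eta\Delta}p-r=(f\circ\mathbf T_\rho^{-1})\det\nabla\mathbf T_\rho^{-1}-f .$$
The determinant is $1+O(\eta)$. Integrating along the flow gives $\|f\circ\mathbf T_\rho^{-1}-f\|_2\lesssim\eta\|\nabla f\|_2$. This proves the first bound. The second follows from it, because $r-p=(e^{\eta\Delta}-I)(p-\rho)$ and $1-e^{-x}\le x$. ∎

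The next lemma is the classical variance identity for the Stein operator.

**Lemma 4.** *Let $f$ be a positive density with $\log f\in W^{2,\infty}_{\rm loc}$, on a torus or on an open Euclidean set. Let $u$ be a compactly supported Lipschitz vector field. Then $\int(\mathcal A_fu)f=0$, and*
$$\int(\mathcal A_fu)^2f=\int\Big(\operatorname{tr}\big((\nabla u)^2\big)-u\cdot(\nabla^2\log f)\,u\Big)f .$$

*Proof.* The first claim follows from $f\mathcal A_fu=\nabla\cdot(fu)$. For smooth $u$, integration by parts gives $\int(\mathcal A_fu)^2f=-\int\big(u\cdot\nabla\mathcal A_fu\big)f$. The product rule gives
$$u\cdot\nabla\mathcal A_fu=\mathcal A_f\big((u\cdot\nabla)u\big)-\operatorname{tr}\big((\nabla u)^2\big)+u\cdot(\nabla^2\log f)\,u .$$
The first term on the right integrates to zero against $f$. Approximation in $H^1$ extends the identity to Lipschitz $u$. ∎

**Lemma 5.** *For each $m$, let $x_1,\dots,x_m$ be independent with density $r$. Let $\zeta$ be centered under $r$, and let $\Gamma$ be symmetric and centered in each variable. All three may depend on $m$. Suppose that*
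$$\|\zeta\|_\infty\to0,\qquad\|\Gamma\|_\infty=o(m),\qquad\sup_x\int\Gamma(x,y)^2r(y)\,dy=O(1),$$
*and that the operator norm of $\Gamma$ on $L^2(r)$ tends to zero. If $m\,\mathbb E\zeta^2+2\,\mathbb E\Gamma^2\to v<\infty$, then*
$$\sum_i\zeta(x_i)+\frac1m\sum_{i\ne j}\Gamma(x_i,x_j)\Rightarrow\mathcal N(0,v).$$

*Proof.* The expression is the sum of the martingale differences
$$M_i=\zeta(x_i)+\frac2m\sum_{j<i}\Gamma(x_i,x_j).$$
Conditioning on $x_i$ shows that
$$\sum_i\mathbb EM_i^4\lesssim m\,\mathbb E\zeta^4+m^{-2}\,\mathbb E\Gamma^4+m^{-1}\to0 .$$
Let $\Gamma_2(x,y)=\int\Gamma(x,z)\Gamma(y,z)r(z)\,dz$. The sum of the conditional variances is
$$m\,\mathbb E\zeta^2+\frac4m\sum_j(m-j)(\Gamma\zeta)(x_j)+\frac4{m^2}\sum_{j,l}\big(m-\max\{j,l\}\big)\Gamma_2(x_j,x_l).$$
Its mean tends to $v$. Its variance is at most a constant times
$$m\,\mathbb E(\Gamma\zeta)^2+\mathbb E\,\Gamma_2(x_1,x_2)^2+m^{-1}\sup_x\Gamma_2(x,x)^2\ \lesssim\ \|\Gamma\|_{\rm op}^2+m^{-1},$$
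which tends to zero. The martingale central limit theorem completes the proof. ∎
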